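\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{construction}{Construction}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\runs}{\mathsf{runs}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{Optimal References for Batched DNA Synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The time needed to synthesize a batch of DNA strands is the length of a common supersequence, called the reference. For one large batch of random strands with homopolymer runs of length at most $k$, the periodic reference is known to be optimal to first order. We study a pool of $M$ random strands of length $n$ that is divided into $K$ equal batches, each with its own reference.

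Our first result holds for every alphabet with at least three letters and every $k$, including unconstrained strands. Suppose that $K\to\infty$, that $\log K=o(n)$, that each batch has at least $n$ strands, and, if $k\geq2$, that $\log M=o(K^2\log K)$. Then the optimal expected cost per batch is $Cn-(\sigma+o(1))\sqrt{2n\log K}$, with explicit $C$ and $\sigma>0$. Cyclic references such as $\overline{\mathsf{ACGT}}$ save only $O(\sqrt n)$. For growing $K$, this closes a gap left by Makarychev, R\'acz, Rashtchian and Yekhanin.

Our second result concerns $K=e^{\rho n}$ batches of growing size. We prove a closed-form lower bound for stationary ergodic sources, and show that it is attained for first-order Markov sources under an explicit positivity condition. This gives the exact asymptotic cost per letter for symmetric binary Markov sources at every rate between zero and the entropy, and for uniform quaternary strands when $\frac12\log2<\rho<\log4$.
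\end{abstract}

\section{Introduction}

An array-based synthesizer grows many DNA strands together. In each cycle it offers one nucleotide, and every strand either takes it or waits. The list of offered nucleotides is the \emph{reference}. It must contain each strand as a subsequence, and its length is the \emph{cost} of synthesis.

Strands that store data look random, except that long \emph{homopolymer runs} are excluded. Elishco and Huleihel \cite{EH} modeled them by the entropy maximizing measure on words with runs of length at most $k$. They showed that for a single large batch the periodic reference $\overline{\mathsf{ACGT}}$ is optimal to first order.\footnote{We write $\overline w$ for the infinite word $www\cdots$. Logarithms are natural unless a base is shown.} Thus the choice of the reference alone offers little.

A large archive, however, does not fit on one array. It is divided into batches, and one may choose both the division and a reference for each batch. This is the batch optimization problem of Makarychev, R\'acz, Rashtchian and Yekhanin \cite{MRRY}. We ask how much this freedom is worth when the number of batches grows, and which references should then be used.

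\subsection{Main Conceptual and Technical Contributions}

We treat batching as lossy compression: each strand is described by one of $K$ supersequences, and the distortion is the length of the description.

Theorem~\ref{th:few} concerns subexponentially many batches. For every run length constraint over three or more letters, it gives the optimal saving per batch as $(\sigma+o(1))\sqrt{2n\log K}$, under the conditions on the batch and pool sizes listed in the abstract. The cost of a strand under the periodic reference splits into two parts. One depends only on the number of runs. The other changes sign when the reference is reversed. We show that no reference can exploit the first part at this order. The second part can be fully exploited by references that switch between $\overline{\mathsf{ACGT}}$ and $\overline{\mathsf{TGCA}}$ according to the rows of a Hadamard matrix.

Theorem~\ref{th:many} concerns $K=e^{\rho n}$ batches of growing size, where the saving is linear in $n$. Let $H$ be the entropy rate of the source and $\theta$ its number of runs per letter. We prove that the cost per letter is at least $1+\delta$, where
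\begin{equation}\label{eq:intro}
\rho=H-\theta\log\Bigl(1+\frac\delta\theta\Bigr)-\delta\log\Bigl(1+\frac\theta\delta\Bigr).
\end{equation}
For a first-order Markov source, equality holds whenever an explicit matrix has positive entries. The optimal references are then sampled from a second Markov chain. This covers all rates for symmetric binary Markov sources, and the upper three quarters of the range of rates for uniform quaternary strands. For run length constrained sources with $2\leq k<\infty$ we obtain close upper and lower bounds in a range of rates, but not equality.

\subsection{Related Work}

The closest work is \cite{MRRY}, which considers quaternary strands and proves bounds that hold with high probability. For $M\geq10n^2\log n$ and $3\leq K\leq\frac1{10}\sqrt{\log M/\log\log M}$, it places the total cost for $k=1$ between
\[
2nK-O\bigl(K\sqrt{n\log K}\bigr)\qquad\text{and}\qquad 2nK-\Omega\bigl(K\sqrt n\bigr).
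\]
In the same range, the total cost of unconstrained strands is $2.5nK+\Theta(\sqrt{n\log M})$, so the two models behave differently. The upper bounds of \cite{MRRY} extend to larger $K$. They rest on two ideas that we also use, namely reversing the periodic reference and sorting strands by cost.

Theorem~\ref{th:few} shows that for $k=1$ and $K\to\infty$ the lower bound above has the correct order, and it supplies the constant. It also shows that the separation between the two models ends once $K$ is of larger order than $\sqrt{\log M/\log\log M}$.

Single batches of random strings were studied in \cite{JL,MRRY,EH}, and coding for a fixed reference in \cite{Lenz20}. Our lower bound uses a tilted version of the Perron eigenvector found in \cite{EH}.

Deletion-covering codes \cite{Cover,XSG} are sets of supersequences that cover \emph{all} words. Those papers mainly treat a fixed number of deletions, and \cite{Cover} proves a lower bound by weighting words according to their number of runs. Our weights satisfy an exact identity, which can also be derived from Bj\"orner's formula for the M\"obius function of the subword order \cite{Bjorner}. Theorem~\ref{th:many} is an analogue for supersequences of Gray's theorem on the rate--distortion function of Markov sources at small distortion \cite{Gray}, and its two-sided form resembles the bounds of Wyner and Ziv \cite{WZ}. Markov codebooks are a standard tool for deletion channels \cite{DG}.

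\subsection{Organization}

Section~\ref{sec:setup} gives the model and the results. Theorems~\ref{th:few} and~\ref{th:many} are proved in Sections~\ref{sec:few} and~\ref{sec:many}. Section~\ref{sec:end} lists what remains open.

\section{Setup and Problem Statement}\label{sec:setup}

Let $\Sigma=\{0,\dots,r-1\}$. We write $S\preceq R$ if $S$ is a subsequence of $R$, and then say that $R$ \emph{covers} $S$. We denote by $\tau_R(S)$ the length of the shortest prefix of $R$ that covers $S$. It is found by matching each letter of $S$ as early as possible. The number of maximal constant blocks of $S$ is $\runs(S)$, which is zero for the empty word.

A \emph{source} is a stationary ergodic measure $\mu$ on $\Sigma^{\mathbb Z}$ that gives positive probability to every letter. A random strand is $S=S_1\cdots S_n$, its probability is $\mu(S)$, and
\[
\theta\triangleq\pr(S_1\neq S_2).
\]
Implicit constants may depend on the source.

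\subsection{Run Length Constrained Sources}

Fix $k\in\{1,2,\dots,\infty\}$. A word is \emph{allowed} if its runs have length at most $k$. Let $\mu_k$ be the entropy maximizing measure on allowed sequences, as in \cite{EH}. It has the following standard description. Let $\lambda>0$ solve
\[
(r-1)\sum_{j=1}^k\lambda^{-j}=1 .
\]
The run boundaries form a stationary renewal process, in which a run has length $j\leq k$ with probability $(r-1)\lambda^{-j}$. The letter of each new run is uniform among the $r-1$ possibilities. The entropy rate is $\log\lambda$, the mean run length is $1/\theta$, and every allowed strand has probability $O(\lambda^{-n})$. For $k=\infty$ the letters are independent and uniform, so $\lambda=r$ and $\theta=1-1/r$.

\subsection{The Cost of the Periodic References}

Let $R^+=\overline{01\cdots(r-1)}$ and $R^-=\overline{(r-1)\cdots10}$. Let $D_i\in\{1,\dots,r\}$ be congruent to $S_i-S_{i-1}$ modulo $r$, and put
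\[
(U_i,V_i)\triangleq
\begin{cases}
(r,\,0),&S_i=S_{i-1},\\
(r/2,\,D_i-r/2),&S_i\neq S_{i-1}.
\end{cases}
\]
After printing $S_{i-1}$, the reference $R^\pm$ needs exactly $U_i\pm V_i$ cycles to print $S_i$. Write $U(a,b]=\sum_{a<i\leq b}U_i$ and $U(S)=U(1,n]$, and likewise for $V$. The first letter takes between $1$ and $r$ cycles, so
\begin{equation}\label{eq:per}
1\leq\tau_{R^\pm}(S)-\bigl(U(S)\pm V(S)\bigr)\leq r .
\end{equation}
Under $\mu_k$, and given a change of letter, $D_i$ is uniform on $\{1,\dots,r-1\}$. Hence
\begin{equation}\label{eq:const}
C\triangleq\E U_i=r\Bigl(1-\frac\theta2\Bigr),\qquad
\sigma^2\triangleq\E V_i^2=\frac{\theta\,r(r-2)}{12}.
\end{equation}

\begin{lemma}\label{lem:std}
Let $r\geq3$. The following hold under $\mu_k$.
\begin{enumerate}
\item $\E\max_{i\leq n}\bigl(|U(0,i]-Ci|+|V(0,i]|\bigr)^2=O(n)$.
\item The maximum of $|U(S)+V(S)-Cn|$ over $M\geq2$ random strands has expectation $O(\sqrt{n\log M})$.
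\item The process $x\mapsto n^{-1/2}V(0,\lfloor nx\rfloor]$ converges in law to $\sigma$ times a standard Brownian motion.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The $V_i$ are bounded, stationary, ergodic martingale differences. Part 3 is the functional central limit theorem for such sequences \cite{Bill}. If $k=\infty$, the $U_i$ are i.i.d. Otherwise $U_i$ is a function of the length of the current run, which is a finite irreducible Markov chain. Solving its Poisson equation writes $U(0,i]-Ci$ as a martingale with bounded increments plus $O(1)$. Part 1 follows from Doob's inequality, and Part 2 from Azuma's inequality and a union bound.
\end{IEEEproof}

\subsection{Problem Statement and Main Results}

The following definition is that of \cite{MRRY}.

\begin{definition}[Cost of batched synthesis]
Let $\cS=(S^1,\dots,S^M)$ be a pool of $M=KB$ independent strands of length $n$, drawn from a source. The cost of a batch is the length of a shortest common supersequence of its strands. We denote by $\cost_K(\cS)$ the minimum of the sum of the batch costs, over all partitions of $\cS$ into $K$ batches of size $B$.
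\end{definition}

Both the partition and the references may depend on the whole pool. No batch costs more than $rn$. All limits are taken as $n\to\infty$, with $K$ and $B$ depending on $n$.

\begin{theorem}[Subexponentially many batches]\label{th:few}
Fix $r\geq3$ and $k\in\{1,2,\dots,\infty\}$, and draw the pool from $\mu_k$. Suppose that $K\to\infty$, $\log K=o(n)$ and $B\geq n$. With $C$ and $\sigma$ as in \eqref{eq:const},
\begin{align*}
\E\,\cost_K(\cS)&\geq K\Bigl(Cn-(\sigma+o(1))\sqrt{2n\log K}\Bigr),\\
\E\,\cost_K(\cS)&\leq K\Bigl(Cn-(\sigma-o(1))\sqrt{2n\log K}\Bigr)+O\bigl(\sqrt{n\log M}\bigr).
\end{align*}
The last term can be omitted when $k=1$. In particular, if $k=1$ or $\log M=o(K^2\log K)$, then
\[
\frac{\E\,\cost_K(\cS)}{K}=Cn-(\sigma+o(1))\sqrt{2n\log K}.
\]
\end{theorem}

\begin{example}
For DNA, $r=4$. If $k=1$, then $C=2$ and the saving per batch is asymptotic to $\sqrt{(4/3)n\log K}$. If $k=\infty$ and $\log M=o(K^2\log K)$, then $C=2.5$ and the saving is asymptotic to $\sqrt{n\log K}$.
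\end{example}

\begin{remark}
Call a reference \emph{cyclic} if it repeats a permutation of $\Sigma$. There are $r!$ cyclic references. By symmetry, \eqref{eq:per} and Lemma~\ref{lem:std}, each satisfies $\E|\tau_R(S)-Cn|=O(\sqrt n)$. A scheme that uses only prefixes of cyclic references pays at least $B^{-1}\sum_j\min_R\tau_R(S^j)$, whose expectation is at least $K(Cn-O(\sqrt n))$. Such a scheme obtains a vanishing fraction of the saving in Theorem~\ref{th:few}.
\end{remark}

For the second result, let $r\geq2$ and consider any source with entropy rate $H>0$. Put
\[
\pi(a)=\pr(S_1=a),\qquad P(a,b)=\pr(S_2=b\mid S_1=a),
\]
and let $N$ be the matrix $P$ with its diagonal replaced by zeros. Let $H_1$ be the conditional entropy of $S_2$ given $S_1$. Then $H\leq H_1$, with equality for first-order Markov sources. Define
\[
\varphi(\delta)\triangleq\theta\log\Bigl(1+\frac\delta\theta\Bigr)+\delta\log\Bigl(1+\frac\theta\delta\Bigr).
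\]
This is an increasing bijection of $(0,\infty)$, with $\varphi'(\delta)=\log(1+\theta/\delta)$.

\begin{definition}
A number $\delta>0$ is \emph{admissible} if $\theta I+\delta N$ is invertible and all entries of
\begin{equation}\label{eq:Q}
Q\triangleq(\theta P+\delta N)(\theta I+\delta N)^{-1}
\end{equation}
are strictly positive.
\end{definition}

\begin{theorem}[Exponentially many batches]\label{th:many}
Draw the pool from a source with entropy rate $H>0$. Suppose that $n^{-1}\log K\to\rho\in(0,H)$ and $B\to\infty$. Then
\begin{equation}\label{eq:low}
\liminf_{n\to\infty}\frac{\E\,\cost_K(\cS)}{Kn}\geq1+\varphi^{-1}(H-\rho).
\end{equation}
If $\varphi^{-1}(H_1-\rho)$ is admissible, then
\begin{equation}\label{eq:up}
\limsup_{n\to\infty}\frac{\E\,\cost_K(\cS)}{Kn}\leq1+\varphi^{-1}(H_1-\rho).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:exact}
Suppose that $n^{-1}\log K\to\rho\in(0,H)$ and $B\to\infty$. Then
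\[
\lim_{n\to\infty}\frac{\E\,\cost_K(\cS)}{Kn}=1+\varphi^{-1}(H-\rho)
\]
in each of the following cases:
\begin{enumerate}
\item the source is a symmetric binary Markov chain with $0<\theta<1$;
\item the letters are independent and uniform, and $\rho>\log r-2(1-1/r)\log2$;
\item the source is a first-order Markov chain with positive transition probabilities, and $\rho$ is sufficiently close to $H$.
\end{enumerate}
For $\mu_k$ with $2\leq k<\infty$, if $\rho>H_1-\varphi((r-1)(1-\theta))$, then both \eqref{eq:low} and \eqref{eq:up} hold, and their right-hand sides differ by at most $\log_2(r/\lambda)$.
\end{corollary}

\begin{example}
For $r=4$, the condition in Case 2 is $\rho>\frac12\log2$. For $r=4$ and $k=3$ we have $\lambda\approx3.9514$, $\theta\approx0.776$ and $H\approx1.374$. The corollary then determines the cost per letter to within $0.018$ cycles whenever $0.39\leq\rho<H$.
\end{example}

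\section{Proof of Theorem~\ref{th:few}}\label{sec:few}

We first reduce both bounds to statements about a single strand. We then formulate these statements as Theorem~\ref{th:single}, deduce Theorem~\ref{th:few}, and finally prove Theorem~\ref{th:single}.

\subsection{From a Single Strand to a Pool}

\begin{lemma}\label{lem:conv}
Let $\mu$ be any source, let $s,A>0$, and let $f$ be a real function on the strands of length $n$ that have positive probability. Suppose that for every finite word $R$, the sum over these strands satisfies
\[
\sum_{S\preceq R}\mu(S)\,e^{f(S)-s|R|}\leq A .
\]
Then
\[
\frac sK\,\E\,\cost_K(\cS)\geq\E f(S)-\log(AK)-\frac{(rn+1)\log r}{B}.
\]
\end{lemma}

\begin{IEEEproof}
A \emph{plan} consists of a map $\iota:\{1,\dots,M\}\to\{1,\dots,K\}$ and words $R^1,\dots,R^K$ of length at most $rn$. There are at most $K^Mr^{K(rn+1)}$ plans. For a fixed plan put
\[
Z=\prod_{j=1}^M\one\{S^j\preceq R^{\iota(j)}\}\,e^{f(S^j)-s|R^{\iota(j)}|}.
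\]
By independence, $\E Z\leq A^M$. An optimal batching of the pool gives a plan with $\log Z=\sum_jf(S^j)-sB\,\cost_K(\cS)$. Jensen's inequality therefore yields
\begin{align*}
M\,\E f(S)-sB\,\E\,\cost_K(\cS)&\leq\log\sum_{\text{plans}}\E Z\\
&\leq M\log(AK)+K(rn+1)\log r .
\end{align*}
Divide by $M=KB$.
\end{IEEEproof}

\begin{lemma}\label{lem:batch}
Let $\cR$ be a set of words of length at most $L$. Suppose that a random strand is covered by some word of $\cR$ with probability at least $1-\eta$. For any source,
\begin{equation}\label{eq:crude}
\E\,\cost_K(\cS)\leq KL+(\eta K+|\cR|)\,rn .
\end{equation}
If the source is $\mu_k$ with $r\geq3$, and if $K\geq2$ and $L\leq Cn$, then
\begin{equation}\label{eq:fine}
\E\,\cost_K(\cS)\leq KL+(\eta K+|\cR|+2)(Cn-L)+O(K\sqrt n)+O\bigl(\sqrt{n\log M}\bigr).
\end{equation}
The last term can be omitted when $k=1$.
\end{lemma}

\begin{IEEEproof}
Assign each covered strand to one word of $\cR$ that covers it. From the strands assigned to each word, form as many full batches as possible. These batches cost at most $L$ each. The remaining strands fill $K'$ batches, where $\E K'\leq\eta K+|\cR|$. This proves \eqref{eq:crude}.

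For \eqref{eq:fine}, dissolve at most two full batches to ensure that $K'\geq2$. Let $W(S)=U(S)+V(S)-Cn$. Sort the remaining strands by decreasing $W$ and cut the list into $K'$ consecutive batches. In each batch after the first, the maximum of $W$ is at most its average over the preceding batch. By \eqref{eq:per}, printing these batches with $R^+$ costs at most
\[
K'(Cn+r)+\frac1B\sum_{j=1}^M|W(S^j)|+\max_{j\leq M}|W(S^j)| .
\]
Add $(K-K')L$, take expectations, and apply Lemma~\ref{lem:std}.

If $k=1$, then $U(S)=C(n-1)$ for every strand, so the list is sorted by $V$. A batch on which $V\leq0$ costs at most $Cn+r$ with $R^+$. A batch on which $V\geq0$ has the same bound with $R^-$. At most one batch is of neither kind, and it has a neighbor in the list. Use $R^+$ for it if that neighbor lies on the side of larger $V$, and $R^-$ otherwise. Its cost exceeds $Cn+r$ by at most the average of $|V|$ over the neighbor. This average is at most $B^{-1}\sum_j|V(S^j)|$, whose expectation is $O(K\sqrt n)$.
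\end{IEEEproof}

\subsection{Two Single-Strand Estimates Imply Theorem~\ref{th:few}}

\begin{theorem}\label{th:single}
Fix $r\geq3$ and $k\in\{1,2,\dots,\infty\}$.
\begin{enumerate}
\item There are $s_0,A>0$ such that for all $0<s\leq s_0$, all $n$ and all finite words $R$,
\[
\sum_{S\preceq R,\ |S|=n}\mu_k(S)\,e^{s(U(S)-|R|)}\leq A\exp\Bigl(\frac{n\sigma^2s^2}{2}+Ans^4\Bigr).
\]
\item Let $0<\epsilon<\min\{1,\sigma\}$, $K\to\infty$ and $\log K=o(n)$. For all large $n$ there is a set of at most $\epsilon K$ words, each of length at most $Cn-(\sigma-\epsilon)\sqrt{2n\log K}$, that covers a strand drawn from $\mu_k$ with probability at least $1-\epsilon$.
\end{enumerate}
\end{theorem}

The cost in Part 1 is centered at $U(S)$ rather than at $Cn$. This removes the fluctuations of the number of runs from the exponent, and is the reason that the two parts have the same constant $\sigma$.

\begin{IEEEproof}[Proof of Theorem~\ref{th:few}]
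Let $s=\sqrt{2\log K/(\sigma^2n)}$, which tends to zero. Apply Lemma~\ref{lem:conv} with $f=sU$ and the bound of Part 1. Since $\E U(S)=C(n-1)$ and $B\geq n$,
\[
\frac{\E\,\cost_K(\cS)}K\geq Cn-\frac{n\sigma^2s}2-\frac{\log K}s-O\Bigl(ns^3+\frac1s\Bigr).
\]
The two middle terms add up to $-\sigma\sqrt{2n\log K}$. The error is $o(\sqrt{n\log K})$, because $s\to0$ and $K\to\infty$.

For the upper bound, apply \eqref{eq:fine} to the set in Part 2. Apart from the term $O(\sqrt{n\log M})$, this gives
\[
K\Bigl(Cn-(1-2\epsilon-2/K)(\sigma-\epsilon)\sqrt{2n\log K}+O(\sqrt n)\Bigr).
\]
Since $K\to\infty$ and $\epsilon$ is arbitrary, the theorem follows.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:single}, Part 1}

Append $R^+$ to $R$, and let $\tau(S)$ refer to this infinite word, whose letters we still denote by $R_1,R_2,\dots$. If the original word covers $S$, its length is at least $\tau(S)$. Define $g$ and $\Lambda>0$ by
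\[
g=\sum_{j=1}^{r-1}e^{s(r/2-j)},\qquad g\sum_{j=1}^k\Lambda^{-j}=1 .
\]
The function $g$ is even in $s$, and $\log(g/(r-1))=s^2r(r-2)/24+O(s^4)$. At $s=0$ we have $\Lambda=\lambda$. Implicit differentiation shows that at this point the derivative of $\log\Lambda$ with respect to $\log g$ is the reciprocal of the mean run length, namely $\theta$. Thus
\[
\log(\Lambda/\lambda)=\sigma^2s^2/2+O(s^4).
\]
Since $\mu_k(S)=O(\lambda^{-n})$, it suffices to prove that
\begin{equation}\label{eq:goal}
\sum_{S\text{ allowed},\ |S|=n}e^{s(U(S)-\tau(S))}=O(\Lambda^n),
\end{equation}
uniformly in $R$ and in small $s$.

We will multiply each summand by a potential that lies between two positive constants, and show that the weighted sum grows by a factor of at most $\Lambda$ when $n$ increases by one. This implies \eqref{eq:goal}.

Consider a nonempty word $S$ with $\tau(S)=p$, so that its last letter is $R_p$. Let $d_a$ be the distance from $p$ to the next occurrence of $a$ in the reference. The $d_a$ are distinct positive integers. Appending $a$ multiplies the summand in \eqref{eq:goal} by
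\[
w_a=\begin{cases}e^{s(r-d_a)},&a=R_p,\\ e^{s(r/2-d_a)},&a\neq R_p.\end{cases}
\]

\emph{Case 1: $k<\infty$.} If the last run of $S$ has length $\ell$, use the potential
\[
\psi_\ell=g\sum_{j=1}^{k-\ell+1}\Lambda^{-j}.
\]
Then $1=\psi_1>\psi_2>\dots>\psi_k>\psi_{k+1}=0$ and $\Lambda\psi_\ell=g+\psi_{\ell+1}$. These inequalities are strict at $s=0$. Hence, for small $s$, we have $e^{sr}\psi_{\ell+1}\leq e^{sr/2}$ for all $1\leq\ell\leq k$. The allowed extensions of $S$ contribute the factor
\[
\sum_{a\neq R_p}e^{sr/2}e^{-sd_a}+e^{sr}\psi_{\ell+1}e^{-sd_{R_p}} .
\]
The repeated letter has the smallest coefficient. By rearrangement, the expression is therefore largest when the distances are $1,\dots,r$ and $d_{R_p}=r$. Its value is then $g+\psi_{\ell+1}=\Lambda\psi_\ell$, as required.

\emph{Case 2: $k=\infty$.} Now $\Lambda=g+1\geq r$. The repeated letter no longer has the smallest coefficient, so we use a potential that depends on the position in the reference. Call $p\geq0$ \emph{defective} if $R_{p+1},\dots,R_{p+r}$ are not all distinct. There is a constant $A'>0$, depending only on $r$, such that with $\kappa=A's^2$ the following hold for $p\geq1$ and small $s$.
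\begin{enumerate}
\item[(a)] If neither $p$ nor $p-1$ is defective, then $R_{p+r}=R_p$, and so $\sum_aw_a=\Lambda$.
\item[(b)] If $p$ is not defective and $p-1$ is, the distances are a permutation of $1,\dots,r$. The exponents of the $w_a$ then sum to zero, so $\sum_aw_a\leq r+\kappa$.
\item[(c)] If $p$ is defective, the sorted distances are at least $1,\dots,r-1,r+1$. Replacing them by these values gives $\sum_aw_a\leq r-s+\kappa$.
\end{enumerate}
Let $\psi(p)$ equal $1$, $1+\kappa$ and $1-2\kappa$ in the three cases, respectively. We claim that for small $s$,
\begin{equation}\label{eq:super}
\sum_aw_a\,\psi(p+d_a)\leq\Lambda\,\psi(p).
\end{equation}
In case (c), the left-hand side is at most $(1+\kappa)(r-s+\kappa)$. This is at most $r(1-2\kappa)$, since $\kappa=O(s^2)$.

In cases (a) and (b), the positions $p+d_a$ are exactly $p+1,\dots,p+r$. Position $p+1$ is not of type (b), because $p$ is not defective. So each position of type (b) in this list is immediately preceded in the list by a position of type (c). For small $s$ the weights $w_a$ are within a factor of two of one another, and the deficit $2\kappa$ at the earlier position compensates for the excess $\kappa$ at the later one. Hence the left-hand side of \eqref{eq:super} is at most $\sum_aw_a\leq\Lambda\psi(p)$. This proves \eqref{eq:super}, and with it Part 1.\hfill$\blacksquare$

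\subsection{Proof of Theorem~\ref{th:single}, Part 2}

We first construct a fixed number of references whose costs, after subtracting $U$, are asymptotically independent. They play the role of orthogonal signals on a Gaussian channel.

\begin{construction}\label{con:had}
Let $J\geq2$ be a power of two, and let $(\chi_{h,b})$ be a $J\times J$ Hadamard matrix, that is, a matrix of signs with orthogonal rows. For $1\leq h\leq J$, the reference $R^{h,n}$ consists of $J$ pieces. Piece $b$ is a prefix of $R^+$ if $\chi_{h,b}=1$, and of $R^-$ otherwise. The first $J-1$ pieces have length $\lfloor Cn/J\rfloor$, and the last is infinite.
\end{construction}

\begin{lemma}\label{lem:had}
For every $\gamma>0$ and every sufficiently large power of two $J$, the following holds for all sufficiently large $n$:
\[
\E\Bigl(\min_h\tau_{R^{h,n}}(S)-Cn+\sigma\sqrt{2n\log J}\Bigr)_+\leq\gamma^2\sqrt{2n\log J}.
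\]
\end{lemma}

\begin{IEEEproof}
Fix $J$ and write $T_h=\tau_{R^{h,n}}(S)$. View $S$ as the beginning of an infinite sequence drawn from $\mu_k$, and put
\[
\Delta=1+\max_{i\leq rn}\bigl(|U(0,i]-Ci|+|V(0,i]|\bigr).
\]
By Lemma~\ref{lem:std}, $\E\Delta^2=O(n)$.

Fix $h$. For $b<J$, let $i_b$ be the number of letters of the infinite sequence printed by the first $b$ pieces. Then $i_0=0$ and $i_b\leq rn$. Within piece $b$, the first letter takes at most $r$ cycles, each later letter $S_i$ takes $U_i+\chi_{h,b}V_i$ cycles, and fewer than $r$ cycles are unused at the end. Thus
\begin{equation}\label{eq:piece}
\lfloor Cn/J\rfloor=U(i_{b-1},i_b]+\chi_{h,b}V(i_{b-1},i_b]+O(1),\qquad 1\leq b<J.
\end{equation}
It follows that $i_b=bn/J+O_J(\Delta)$. In particular, $i_{J-1}<n$ with probability $1-o(1)$. On this event, set $i_J=n$, sum \eqref{eq:piece}, and add the time spent in the last piece. This gives
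\begin{equation}\label{eq:Th}
T_h-U(0,n]=\sum_{b=1}^J\chi_{h,b}V(i_{b-1},i_b]+O_J(1).
\end{equation}

For each $h$ and $b$ we have $i_b/n\to b/J$ in probability. The limit process in Part 3 of Lemma~\ref{lem:std} is continuous, so replacing $i_b$ by $\lfloor bn/J\rfloor$ changes \eqref{eq:Th} by $o(\sqrt n)$ in probability. By orthogonality of the rows,
\[
\Bigl(\frac{T_h-U(0,n]}{\sqrt n}\Bigr)_{h\leq J}\ \Longrightarrow\ (\sigma Z_h)_{h\leq J},
\]
where the $Z_h$ are independent standard Gaussians.

Moreover, $T_h-U(0,n]\leq O_J(\Delta)$ always holds. It follows from \eqref{eq:Th} when $i_{J-1}<n$, and from $T_h\leq Cn$ otherwise. The positive parts of the normalized variables are therefore uniformly integrable. Consequently, the expectation in the lemma, divided by $\sqrt n$, has upper limit at most
\[
\sup_n\frac{\E|U(0,n]-Cn|}{\sqrt n}+\sigma\,\E\Bigl(\sqrt{2\log J}+\min_{h\leq J}Z_h\Bigr)_+ .
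\]
The first term is finite and does not depend on $J$. The second is $o(\sqrt{\log J})$ as $J\to\infty$, because $\min_hZ_h/\sqrt{2\log J}\to-1$ in $L^1$. For large $J$ the sum is less than $\gamma^2\sqrt{2\log J}$.
\end{IEEEproof}

We now concatenate these references. Choose $0<\gamma<\min\{\epsilon,\sigma/2\}$ with
\[
(\sigma-2\gamma)\sqrt{1-\gamma}>\sigma-\epsilon .
\]
Fix $J$ large enough for Lemma~\ref{lem:had} and such that $\log J>(1-\gamma)\log(4J)$. Put
\[
m=\Bigl\lfloor\frac{\log(\epsilon K)}{\log(4J)}\Bigr\rfloor,\qquad
n_0=\lceil n/m\rceil,\qquad y=\sqrt{2n_0\log J}.
\]
The assumptions on $K$ give $m\to\infty$ and $n_0\to\infty$.

For indices $h_1,\dots,h_m\in\{1,\dots,J\}$ and nonnegative integers $e_1,\dots,e_m$ with sum at most $m$, form a word with $m$ parts. Part $j$ is the prefix of $R^{h_j,n_0}$ of length
\[
\bigl\lfloor Cn_0-\sigma y+(e_j+1)\gamma y\bigr\rfloor .
\]
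Let $\cR$ be the set of these words. Then $|\cR|\leq J^m\binom{2m}m\leq(4J)^m\leq\epsilon K$. Each word has length at most
\[
Cmn_0-(\sigma-2\gamma)my\leq Cn+Cm-(\sigma-2\gamma)\sqrt{2nm\log J}.
\]
For large $n$ we have $m\log J\geq(1-\gamma)\log K$. Also $m=O(\log K)=o(\sqrt{n\log K})$. This gives the required bound on the lengths.

Finally, extend the random strand to $mn_0$ letters and cut it into $m$ segments of length $n_0$. For segment $j$, let $h_j$ be a best reference in Construction~\ref{con:had}, let $X_j$ be the resulting cost, and put
\[
e_j=\Bigl\lfloor\frac{(X_j-Cn_0+\sigma y)_+}{\gamma y}\Bigr\rfloor .
\]
With these choices, part $j$ covers segment $j$. By stationarity and Lemma~\ref{lem:had}, $\E e_j\leq\gamma$. Markov's inequality gives $\pr(\sum_je_j>m)\leq\gamma<\epsilon$. Outside this event, the strand is covered by a word of $\cR$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:many}}\label{sec:many}

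The number of distinct subsequences of a word varies greatly among words of the same length. We first show that a suitable weighted count depends on the length alone, which gives the lower bound. We then construct a distribution on references that attains it.

\subsection{A Weighted Count of Subsequences}

\begin{lemma}\label{lem:id}
For every finite word $R$ and every $0<z<1$,
\[
\sum_{S\preceq R}z^{|R|-|S|}(1-z)^{\runs(S)}=1,
\]
where the sum is over the distinct subsequences of all lengths, including the empty word.
\end{lemma}

\begin{IEEEproof}
Give $S$ the weight $z^{-|S|}(1-z)^{\runs(S)}$. Let $F(R)$ be the total weight of the subsequences of $R$, and let $F_a(R)$ be the weight of those that end in $a$. The words $R$ and $Ra$ have the same subsequences that do not end in $a$. The subsequences of $Ra$ that end in $a$ are the words $Sa$ with $S\preceq R$. Hence
\begin{align*}
F_a(Ra)&=\frac1zF_a(R)+\frac{1-z}z\bigl(F(R)-F_a(R)\bigr)\\
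&=F_a(R)+\frac{1-z}zF(R).
\end{align*}
It follows that $F(Ra)=F(R)/z$. The empty word has $F=1$, so $F(R)=z^{-|R|}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of \eqref{eq:low}]
Let $\delta=\varphi^{-1}(H-\rho)$, $z=\delta/(\theta+\delta)$ and $s=-\log z$. By Lemma~\ref{lem:id}, the hypothesis of Lemma~\ref{lem:conv} holds with $A=1$ and
\[
f(S)=-\log\mu(S)+\runs(S)\log(1-z)+sn .
\]
We have $\E[-\log\mu(S)]\geq nH$ and $\E\,\runs(S)=1+\theta(n-1)$. Since $B\to\infty$,
\[
s\Bigl(\liminf_{n\to\infty}\frac{\E\,\cost_K(\cS)}{Kn}-1\Bigr)\geq H-\rho+\theta\log(1-z).
\]
The right-hand side equals $s\delta$, because $H-\rho=\varphi(\delta)=s\delta-\theta\log(1-z)$.
\end{IEEEproof}

\begin{remark}
For uniform binary strands, the same argument with $z=1/2$ gives, for all $n$, $K$ and $B$,
\[
\frac{\E\,\cost_K(\cS)}K\geq\frac{3n-1}2-\log_2K-\frac{2n+1}B .
\]
Thus for $B\geq n$ the saving per batch is at most $\log_2K+O(1)$. This contrasts with the saving of order $\sqrt{n\log K}$ over three or more letters.
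\end{remark}

\subsection{Markov References}

Admissibility is an open condition and $\varphi$ is increasing. To prove \eqref{eq:up}, it therefore suffices to show that the upper limit is at most $1+\delta$ for every admissible $\delta$ with
\begin{equation}\label{eq:room}
H_1-\varphi(\delta)<\rho .
\end{equation}
Fix such a $\delta$. Put $t=\delta/\theta$ and $z=t/(1+t)$, so that $t(1-z)=z$. By \eqref{eq:Q},
\begin{equation}\label{eq:inter}
Q(I+tN)=P+tN .
\end{equation}
Since $\pi P=\pi$ and $I+tN$ is invertible, we get $\pi Q=\pi$. The vector $v=(I+tN)\one$ has all entries at least one, and \eqref{eq:inter} gives $Qv=v$.

For a nonempty word $R$ define $q(R)=\prod_{i<|R|}Q(R_i,R_{i+1})$. For every length $j\geq1$,
\begin{equation}\label{eq:mass}
\sum_{|R|=j}q(R)=\one^{\mathsf T}Q^{j-1}\one\leq\one^{\mathsf T}v=O(1).
\end{equation}
We will sample references with probability proportional to $q$. To bound the weight of the supersequences of a given strand from below, we generate one such supersequence at random.

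Let $G=z(P+tN)$. Then
\begin{equation}\label{eq:G}
G(a,a)=zP(a,a),\qquad G(a,b)=tP(a,b)\quad(a\neq b),
\end{equation}
and \eqref{eq:inter} becomes
\begin{equation}\label{eq:step}
G(a,b)=zQ(a,b)+\sum_{c\neq b}zQ(a,c)G(c,b).
\end{equation}
In particular, all entries of $G$ are positive.

\begin{construction}\label{con:super}
Given a strand $S$, start a word $R$ with the letter $S_1$. For $i=2,\dots,n$, carry out a stage with target $b=S_i$. If the current last letter of $R$ is $a$, then:
\begin{itemize}
\item with probability $zQ(a,b)/G(a,b)$, append $b$ and end the stage;
\item for each $c\neq b$, with probability $zQ(a,c)G(c,b)/G(a,b)$, append $c$ and continue the stage.
\end{itemize}
\end{construction}

The probabilities sum to one by \eqref{eq:step}. Each step ends the stage with probability bounded away from zero. Given $S$, the stage lengths are thus independent and have bounded variances. The output covers $S$. It also determines all the choices made, since a stage ends at the first appended occurrence of its target. The factors $G$ telescope within each stage, so every possible output $R$ has probability
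\begin{equation}\label{eq:like}
\pr(R\mid S)=\frac{z^{|R|-1}q(R)}{\prod_{i=2}^nG(S_{i-1},S_i)} .
\end{equation}

\begin{lemma}\label{lem:mean}
Let $\nu(a,b)$ be the expected length of a stage that starts from $a$ and has target $b$. Then
\[
\sum_{a,b}\pi(a)P(a,b)\nu(a,b)=1+\delta .
\]
\end{lemma}

\begin{IEEEproof}
Let $x_0$ and $x_1$ be the parts of this sum with $a=b$ and $a\neq b$. Conditioning on the first step gives
\[
G(a,b)\nu(a,b)=G(a,b)+\sum_{c\neq b}zQ(a,c)G(c,b)\nu(c,b).
\]
Multiply by $\pi(a)$ and sum over $a$ and $b$. Using \eqref{eq:G} and $\pi Q=\pi$, we obtain
\[
zx_0+tx_1=z(1+t\theta)+ztx_1 .
\]
Since $t(1-z)=z$, this says that $x_0+x_1=1+t\theta=1+\delta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of \eqref{eq:up}]
By the ergodic theorem, there is a set of \emph{typical} strands, of probability $1-o(1)$, on which each pair $ab$ has frequency $\pi(a)P(a,b)+o(1)$, uniformly. For a typical $S$, \eqref{eq:G} gives
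\[
\frac1n\sum_{i=2}^n\log G(S_{i-1},S_i)=-H_1+(1-\theta)\log z+\theta\log t+o(1).
\]
By Lemma~\ref{lem:mean} and Chebyshev's inequality, there are integers $L_-\leq L_+$, both equal to $(1+\delta+o(1))n$, such that
\[
\pr(L_-\leq|R|\leq L_+\mid S)\geq1/2
\]
for every typical $S$. Summing \eqref{eq:like} over these outputs yields
\begin{align*}
\sum_{R:\ S\preceq R,\ |R|\leq L_+}q(R)
&\geq\frac12\,z^{1-L_-}\prod_{i=2}^nG(S_{i-1},S_i)\\
&=\exp\Bigl(n\bigl[-H_1+\theta\log(t/z)-\delta\log z+o(1)\bigr]\Bigr)\\
&=\exp\Bigl(-n\bigl[H_1-\varphi(\delta)+o(1)\bigr]\Bigr).
\end{align*}

By \eqref{eq:mass}, the nonempty words of length at most $L_+$ have total weight $O(n)$. Normalize $q$ to a probability distribution on these words. Using \eqref{eq:room}, choose $\rho'$ with $H_1-\varphi(\delta)<\rho'<\rho$, and sample $\lceil e^{\rho'n}\rceil$ words independently. Each typical strand is left uncovered with probability $o(1)$, uniformly. Hence some outcome $\cR$ covers a random strand with probability $1-o(1)$. Since $|\cR|=o(K)$, \eqref{eq:crude} gives
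\[
\E\,\cost_K(\cS)\leq(1+\delta+o(1))Kn .
\]
This completes the proof of Theorem~\ref{th:many}.
\end{IEEEproof}

\subsection{Proof of Corollary~\ref{cor:exact}}

Suppose first that $P$ has diagonal entries $1-\theta$ and off-diagonal entries $\theta/(r-1)$. This holds in Cases 1 and 2, and for $\mu_k$. We claim that every $\delta$ with
\[
0<\delta<\delta_c\triangleq(r-1)(1-\theta)
\]
is admissible. With $t=\delta/\theta$, the matrix $I+tN$ has eigenvalues $1+\delta$ and $1-\delta/(r-1)$, so it is invertible. Consider the matrix with off-diagonal entries $\beta=\theta/(r-1-\delta)$ and diagonal entries $1-(r-1)\beta$. These entries are positive because $\delta<\delta_c$. Its product with $I+tN$ has diagonal entries $1-\theta$, equal off-diagonal entries, and row sums $1+\delta$. The same is true of $P+tN$. Hence this matrix is $Q$, which proves the claim.

In Cases 1--3 we have $H_1=H$, so it only remains to check that $\varphi^{-1}(H-\rho)$ is admissible. In Case 1, $\varphi(\delta_c)=\varphi(1-\theta)=H$, so every $\rho\in(0,H)$ qualifies. In Case 2, $\delta_c=\theta=1-1/r$ and $\varphi(\delta_c)=2\theta\log2$, which gives the stated range. In Case 3, $Q\to P$ as $\delta\to0$, so all small $\delta$ are admissible.

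For $\mu_k$, the condition on $\rho$ says that $\varphi^{-1}(H_1-\rho)<\delta_c$, so both bounds apply. A repeat is no more likely than any other given letter \cite{EH}, and therefore $\delta_c\leq\theta$. Thus $\varphi'\geq\log2$ on $(0,\delta_c]$, and the bounds differ by at most
\[
\frac{H_1-H}{\log2}\leq\log_2\frac r\lambda .
\]
This proves the corollary.\hfill$\blacksquare$

\section{Conclusion and Outlook}\label{sec:end}

Under the hypotheses of Theorem~\ref{th:few}, batching saves $(\sigma+o(1))\sqrt{2n\log K}$ cycles per batch for every run length constraint, apart from a term of order at most $\sqrt{n\log M}$ in the total cost. References that switch between two opposite cyclic orders achieve this saving, and cyclic references do not. For exponentially many batches, the trade-off \eqref{eq:intro} is exact for first-order Markov sources throughout the admissible range.

Two parts of the exponential regime remain open. First, for uniform strands with $r\geq3$ we have not determined the cost at fixed rates below the threshold of Corollary~\ref{cor:exact}. The formula cannot persist at all rates. For $r=4$ it tends to a value below $2.4$ as $\rho\to0$, whereas Lemma~\ref{lem:conv} and Theorem~\ref{th:single} give the lower bound $2.5-O(\sqrt\rho)$. At the threshold the diagonal of $Q$ vanishes, so the references stop repeating letters. We expect that references with longer memory are needed below it.

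Second, for finite $k$ our bounds at a fixed positive rate do not coincide. An analogue of Lemma~\ref{lem:id} that sums only over allowed subsequences would be a natural step toward the exact cost.

\end{document}
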